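\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A short proof of the two-party wire-tap theorem\\ for almost affine codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Johnsen and Verdure constructed a two-party wire-tap channel of type II from an almost affine code. For uniformly distributed messages, they expressed its equivocation through a profile of a demi-matroid. We give a short, self-contained proof of their theorem, based on one count of the sender's choices that agree with what the intruder sees.
\end{abstract}

\section{Introduction}

In the wire-tap channel of type II of Ozarow and Wyner~\cite{OW}, a sender who shares no key with the receiver hides a message by encoding it at random, and an intruder reads some of the transmitted symbols. When the encoding uses the cosets of a linear code, Wei~\cite{wei91} showed that the leakage is governed by generalized Hamming weights.

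In~\cite{LMVC}, Luo, Mitrpant, Han Vinck and Chen let the intruder also hold a part of the message. For this two-party channel, the relevant invariants are the relative weights of two nested linear codes.

The almost affine codes of Simonis and Ashikhmin~\cite{SA} include the linear ones, but need not carry any algebraic structure. Johnsen and Verdure built a wire-tap scheme from such codes in~\cite{JV}, and treated its two-party version in~\cite{flags}. Their main result, \cite[Theorem 5]{flags}, says that for uniform messages the leakage jumps exactly at the profile numbers of a certain demi-matroid. Throughout, we refer to the arXiv version of~\cite{flags}.

Their proof, the only one that we know of, has three separate parts. An overcode is shown to be almost affine by choosing a suitable maximal independent set, constructing words with prescribed symbols, and proving a uniqueness statement \cite[Lemma 5]{flags}. The demi-matroid is obtained from a theory of flags \cite[Lemmas 1 and 2, Theorems 2 and 3]{flags}. The entropy is then found by counting inside the overcode \cite[Lemmas 6 and 7, Theorem 4]{flags}. These steps use two lemmas of~\cite{JV} and results on subcodes from~\cite{SA}.

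In the present note we count before encoding. On the set of pairs consisting of a codeword and a message, the intruder's equations are triangular: some of them fix symbols of the codeword, and each of the others then fixes one symbol of the message. The number of solutions can therefore be read off (Lemma~\ref{count}), and this number replaces all three parts. One division gives the rank function of the overcode. A second gives the number of messages that the intruder cannot exclude, and hence the entropy. The monotonicity required of a demi-matroid holds because this number cannot grow when more symbols are tapped. We need neither flags, nor extensions of independent sets, nor entropy inequalities, and no step of the proof relies on a quoted result.

Only the argument is offered as new. The scheme, the overcode, its rank function and the entropy formula are due to Johnsen and Verdure, and our last step, from the entropy to the profile, is theirs as well. Lemma~\ref{fibres} is due to Simonis and Ashikhmin. Measuring leakage by comparing two fibre sizes is done in \cite[Lemma 7]{flags}, and is standard for linear codes; see \cite[Section 2]{GMMRL}. The results of~\cite{flags} on general flags are not reproved here.

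Section~\ref{prel} contains the definitions and the one lemma on almost affine codes that we need. In Section~\ref{channel} we describe the scheme, prove the result as Theorem~\ref{main}, and work out the example of~\cite{flags} by hand.

\section{Demi-matroids and almost affine codes}\label{prel}

The material in this section is known. We fix $E=\{1,\dots,n\}$ and an alphabet $A$ with $q\geqslant 2$ elements. For $Y\subset E$, a subscript $Y$ denotes the projection of a word, or of a set of words, onto the coordinates in $Y$.

\subsection{Demi-matroids}

Demi-matroids come from~\cite{BJMS}, and their profiles are studied in~\cite{BJM}. We use the axioms in the form adopted in~\cite{flags}.

\begin{definition}
A pair $(E,\rho)$, with $\rho$ an integer-valued function on the subsets of $E$, is a \emph{demi-matroid} if
\begin{description}
\item[(R1)] $\rho(\emptyset)=0$,
\item[(R2)] $\rho(Y\cup\{y\})-\rho(Y)\in\{0,1\}$ for all $Y\subset E$ and $y\in E$.
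\end{description}
Its \emph{rank} is $l=\rho(E)$, and its \emph{profile} consists of the numbers
\[\sigma_j=\min\{|Y| : \rho(Y)=j\},\qquad 0\leqslant j\leqslant l.\]
These exist by (R1) and (R2). We put $\sigma_{l+1}=\infty$.
\end{definition}

\subsection{Almost affine codes}

\begin{definition}
A nonempty set $C\subset A^E$ is an \emph{almost affine code} if $r(Y)=\log_q|C_Y|$ is an integer for every $Y\subset E$. We call $r$ its \emph{rank function} and $k=r(E)$ its \emph{dimension}. A \emph{basis} is a set $B\subset E$ with $|B|=r(B)=k$.
\end{definition}

The terminology comes from the fact that $(E,r)$ is a matroid. All that we need is the following; compare \cite[Proposition 2]{SA} and \cite[Section 1.1.2]{JV}.

\begin{lemma}\label{fibres}
Let $C$ be an almost affine code of dimension $k$. Its rank function $r$ satisfies {\rm(R1)} and {\rm(R2)}, and every word of $C_Y$ is the projection of exactly $q^{k-r(Y)}$ words of $C$.
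\end{lemma}

\begin{proof}
(R1) is clear. For $y\notin Y$, each fibre of the surjection $C_{Y\cup\{y\}}\to C_Y$ has between $1$ and $q$ elements. The average size of a fibre, $q^{r(Y\cup\{y\})-r(Y)}$, is an integral power of $q$, so it is $1$ or $q$. This gives (R2). Since the average is one of the two extremes, every fibre has that size. Now add the elements of $E\setminus Y$ one at a time and multiply the fibre sizes.
\end{proof}

\section{The two-party wire-tap channel of type II}\label{channel}

\subsection{The scheme}

The data of the scheme in~\cite{flags} are an almost affine code $C\subset A^E$ with rank function $r$ and dimension $k$, a basis $B$, and a map $\varphi:A\times A\to A$ which is bijective in each argument when the other is fixed. Put $N=E\setminus B$. A \emph{message} is a word $\bm m\in A^N$. It defines a permutation $\Phi_{\bm m}$ of $A^E$ by
\[\Phi_{\bm m}(\bm c)_i=\begin{cases}c_i&\text{if }i\in B,\\ \varphi(c_i,m_i)&\text{if }i\in N.\end{cases}\]
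The message is uniformly distributed, and the sender transmits a uniformly chosen word $\bm w$ of $C_{\bm m}=\Phi_{\bm m}(C)$. In other words, $\bm w=\Phi_{\bm m}(\bm c)$, where the $q^n$ \emph{pairs} $(\bm c,\bm m)\in C\times A^N$ are equally likely. Decoding is possible because $\bm w_B=\bm c_B$ determines $\bm c$, after which $w_i=\varphi(c_i,m_i)$ determines each $m_i$.

The intruder knows the message on a set $X\subset N$ and taps the channel on a set $Y\subset E$. We call
\[(\bm M,\bm t)=(\bm m_X,\Phi_{\bm m}(\bm c)_Y)\]
the \emph{$(X,Y)$-view} produced by the pair $(\bm c,\bm m)$. By a view we always mean one that is produced by at least one pair.

\subsection{The count and the overcode}

For $X\subset N$ and $Y\subset E$, put
\[r_X(Y)=r\big(Y\cap(B\cup X)\big)+\big|Y\setminus(B\cup X)\big|.\]
Note that $r_N=r$. Also $r_X(E)=n-|X|$, since $r(B\cup X)=k$.

\begin{lemma}\label{count}
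Every $(X,Y)$-view is produced by exactly $q^{\,n-|X|-r_X(Y)}$ pairs.
\end{lemma}

\begin{proof}
Write $S=B\cup X$. A pair $(\bm c,\bm m)$ produces $(\bm M,\bm t)$ if and only if
\begin{align}
c_i&=t_i\quad(i\in Y\cap B), & \varphi(c_i,M_i)&=t_i\quad(i\in Y\cap X),\label{first}\\
m_i&=M_i\quad(i\in X), & \varphi(c_i,m_i)&=t_i\quad(i\in Y\setminus S).\label{second}
\end{align}
The equations \eqref{first} do not involve $\bm m$, and amount to prescribing $\bm c_{Y\cap S}$. They have a solution in $C$ because $(\bm M,\bm t)$ is a view, so they have $q^{k-r(Y\cap S)}$ solutions by Lemma~\ref{fibres}. For each of these, the equations \eqref{second} prescribe $|X|+|Y\setminus S|$ distinct symbols of $\bm m$ and leave the others free. The number of pairs is therefore $q^{k-r(Y\cap S)}\,q^{n-k-|X|-|Y\setminus S|}$.
\end{proof}

For $\bm M\in A^X$, the \emph{overcode} $D_{X,\bm M}$ is the union of the $C_{\bm m}$ with $\bm m_X=\bm M$.

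\begin{corollary}\label{overcode}
The code $D_{X,\bm M}$ is almost affine with rank function $r_X$. In particular, $C_{\bm m}=D_{N,\bm m}$ is almost affine with rank function $r$.
\end{corollary}

\begin{proof}
The $q^{n-|X|}$ pairs with $\bm m_X=\bm M$ produce precisely the views $(\bm M,\bm t)$ with $\bm t\in(D_{X,\bm M})_Y$. Dividing by the number in Lemma~\ref{count} gives $|(D_{X,\bm M})_Y|=q^{r_X(Y)}$.
\end{proof}

The function $\rho_X$ of~\cite{flags} is by definition the difference between the rank functions of $D_{X,\bm M}$ and of a subcode $C_{\bm m}$ with $\bm m_X=\bm M$. Thus
\[\rho_X=r_X-r,\qquad\text{and we put}\qquad l=\rho_X(E)=n-k-|X|.\]

\subsection{Conditional entropy}

A message $\bm m$ is a \emph{candidate} for a view if some pair $(\bm c,\bm m)$ produces that view. The intruder's uncertainty is the conditional entropy $H(\bm m\mid\bm t,\bm M)$, that is, the expected value of $-\log_q p(\bm m\mid\bm t,\bm M)$.

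\begin{proposition}\label{entropy}
Every $(X,Y)$-view has exactly $q^{\,l-\rho_X(Y)}$ candidates, and they are equally likely given the view. Hence
\[H(\bm m\mid\bm t,\bm M)=l-\rho_X(Y).\]
\end{proposition}

\begin{proof}
Let $\bm m$ be a candidate for $(\bm M,\bm t)$. Among the pairs producing $(\bm M,\bm t)$, those with message $\bm m$ are exactly the pairs producing the $(N,Y)$-view $(\bm m,\bm t)$. Lemma~\ref{count}, applied to $N$ and to $X$, gives
\[p(\bm m\mid\bm t,\bm M)=\frac{q^{\,k-r(Y)}}{q^{\,n-|X|-r_X(Y)}}=q^{-(l-\rho_X(Y))}.\]
These probabilities add up to $1$, which gives the number of candidates.
\end{proof}

\subsection{Equivocation}

Fix $X\subset N$. For $0\leqslant\mu\leqslant n$, the equivocation and the largest amount of information available to an intruder with $\mu$ taps are
\[E_\mu=\min_{|Y|=\mu}H(\bm m\mid\bm t,\bm M)\qquad\text{and}\qquad\Delta_\mu=n-k-E_\mu.\]

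\begin{theorem}[Johnsen and Verdure]\label{main}
In the scheme above, with $\bm m$ uniform in $A^N$ and $\bm w$ uniform in $C_{\bm m}$, let $X\subset N$. Then $(E,\rho_X)$ is a demi-matroid of rank $l=n-k-|X|$, and its profile satisfies
\[\Delta_\mu=|X|+j\iff\sigma_j\leqslant\mu<\sigma_{j+1}\]
for all $0\leqslant\mu\leqslant n$ and $0\leqslant j\leqslant l$.
\end{theorem}

\begin{proof}
Clearly $\rho_X(\emptyset)=0$. Fix a pair and add one element to $Y$. Every candidate for the new view is a candidate for the old one, so $\rho_X$ does not decrease, by Proposition~\ref{entropy}. It increases by at most $1$, because $r_X$ increases by at most $1$ and $r$ does not decrease. So $(E,\rho_X)$ is a demi-matroid of rank $l$.

By Proposition~\ref{entropy}, $\Delta_\mu=|X|+\max_{|Y|=\mu}\rho_X(Y)$. It is therefore enough to show that
\[\max_{|Y|=\mu}\rho_X(Y)\geqslant j\iff\sigma_j\leqslant\mu\qquad(0\leqslant j\leqslant l+1).\]
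For $j=l+1$ both sides are false, so let $j\leqslant l$. If $|Y|=\mu$ and $\rho_X(Y)\geqslant j$, remove elements from $Y$ one at a time. By (R1) and (R2) we meet a set on which $\rho_X$ equals $j$, so $\sigma_j\leqslant\mu$. Conversely, if $\sigma_j\leqslant\mu$, enlarge a set attaining $\sigma_j$ to a set $Y$ of size $\mu$. Then $\rho_X(Y)\geqslant j$.
\end{proof}

\subsection{An example}

In \cite[Section 4.2.4]{flags}, the code has length $9$ and dimension $3$, and its matroid is the non-Pappus matroid. A set $Y$ of size at most $3$ has $r(Y)=|Y|$, except for the triples
\[123,\quad157,\quad168,\quad247,\quad269,\quad348,\quad359,\quad456,\]
which have rank $2$. All larger sets have rank $3$. Take $B=\{7,8,9\}$ and $X=\{5,6\}$, so that $l=4$.

We always have $\rho_X(Y)\leqslant|Y|-r(Y)$. For $|Y|=\mu=0,1,\dots,7$, the largest values of the right-hand side are
\[0,\ 0,\ 0,\ 1,\ 1,\ 2,\ 3,\ 4,\]
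and they are attained at $Y=\{1,\dots,\mu\}$. For these sets $Y\cap(B\cup X)$ lies in $\{5,6,7\}$, so $r_X(Y)=|Y|$ and the inequality is an equality. Hence $(\sigma_0,\dots,\sigma_4)=(0,3,5,6,7)$, in agreement with~\cite{flags}.

\end{document}
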